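# Isolated calmness of generalized equations with noncompact prederivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uderzo's implicit mapping theorem derives the isolated calmness of the solution mapping to a generalized equation from the strong metric subregularity of one set-valued approximation. Cibulka, Dontchev and Kruger showed that the operators generating such an approximation can be tested one at a time, at the cost of a term equal to their measure of noncompactness. We prove an implicit mapping theorem containing both results, in which this term is replaced, for every family of approximations, by the least possible one. The new term vanishes for all sums of series of compact sets if and only if the range space has finite cotype. Between separable Hilbert spaces, every family of operators for which it vanishes is contained in such a sum. An exact worst-case calmness modulus and a linearization principle for nonsmooth elliptic inclusions on unbounded domains are also obtained.

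## 1 Introduction

The stability of solutions to a nonlinear problem is usually decided by examining simpler problems that approximate it. For smooth data there is a single linearization. For nonsmooth data there is a whole family of them, and one needs to know whether the stability of its members implies that of the original problem. The present paper studies this question for the isolated calmness of solutions to parameterized generalized equations $0\in f(p,x)+T(x)$, and for the inverse property, strong metric subregularity.

The perturbation stability of these properties goes back to Dontchev [5] (see also [6]). Uderzo [13] developed it in metric and normed spaces by means of the steepest displacement rate. His implicit mapping theorem, the first theorem of [13, Section 5], assumes that $f$ has a partial outer $\epsilon$-prederivative $\mathcal A$, a notion modelled on Ioffe's [9]. If $f(\cdot,\bar x)$ is calm with modulus $\ell$, and the multifunction $f(\bar p,\bar x)+\mathcal A(\cdot-\bar x)+T$ is strongly metrically subregular with modulus $\kappa<1/\epsilon$, then the solution mapping has the isolated calmness property with modulus at most $\ell\kappa/(1-\epsilon\kappa)$.

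When $\mathcal A$ is generated by a family $\mathcal U$ of operators, this hypothesis asks for an estimate on one neighbourhood common to all the linearized problems. Cibulka, Dontchev and Kruger [2, Theorem 3.1] assume only that each linearized problem has modulus at most $\kappa$ (see Theorem 3.7 there for the parametric setting). In exchange they require
$$(\epsilon+\chi(\mathcal U))\,\kappa<1,$$
where $\chi$ is the measure of noncompactness. A term of this kind occurs earlier in the inverse function theorem of Páles [12], and later in the analysis of Newton-type methods [3]. Among subsequent contributions, Gfrerer and Kruger [7] proved that the threshold $1/\kappa$ for arbitrary calm perturbations is exact in Banach spaces, and Gfrerer and Outrata [8] gave finite-dimensional criteria for implicit multifunctions. In infinite dimensions the term $\chi(\mathcal U)$ is a serious restriction: it already excludes the coordinatewise absolute value on $\ell^2$, whatever family of operators is chosen.

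Our main result, Theorem 4, replaces $\chi(\mathcal U)$ by a quantity $\gamma(\mathcal U)\le\chi(\mathcal U)$, which cannot be lowered for any $\mathcal U$. It contains Uderzo's theorem and weakens its approximation hypothesis. Most of the work lies in evaluating $\gamma$. We show that $\gamma(\mathcal U)=0$ whenever $\mathcal U$ is the sum of a series of compact sets and the range space has finite cotype, as Hilbert spaces and the Lebesgue and Sobolev spaces of finite exponent do. Such families arise when the nonsmoothness is spread over infinitely many coordinates or over an unbounded domain, and their measure of noncompactness can be arbitrarily large. No assumption is made on $T$. Finite cotype is also necessary for this conclusion, and in separable Hilbert spaces the series structure is necessary up to inclusion.

Section 2 contains the definitions. Section 3 identifies $\gamma$ as the optimal constant in a perturbation estimate. Section 4 studies the families on which it vanishes. Section 5 presents the implicit mapping theorem, an exact modulus formula and an application to elliptic inclusions. Some comments close the paper.

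## 2 Strong metric subregularity and the tracking defect

All normed spaces are real and nontrivial, and $\mathcal L(X,Y)$ denotes the space of bounded linear operators. We use the conventions $\operatorname{dist}(y,\varnothing)=+\infty$, $1/0=+\infty$ and $1/{+\infty}=0$. Unless otherwise stated, $(X,d)$ is a metric space with a nonisolated base point $\bar x$, and $Y$ is a normed space.

**Definition 1.** (i) A mapping $F:X\rightrightarrows Y$ is *strongly metrically subregular* at $(\bar x,\bar y)\in\operatorname{graph}F$ if, for some $\kappa\ge0$,
$$d(x,\bar x)\le\kappa\operatorname{dist}(\bar y,F(x))\quad\text{for all $x$ near $\bar x$}.$$
The infimum of such $\kappa$ is denoted by $\operatorname{subreg}F(\bar x,\bar y)$.

(ii) A mapping $S:P\rightrightarrows X$, defined on a metric space, has the *isolated calmness property* at $(\bar p,\bar x)\in\operatorname{graph}S$ if, for some $\lambda\ge0$,
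$$d(x,\bar x)\le\lambda\, d(p,\bar p)\quad\text{for all $(p,x)\in\operatorname{graph}S$ near $(\bar p,\bar x)$}.$$
The infimum of such $\lambda$ is denoted by $\operatorname{clm}S(\bar p,\bar x)$.

Each modulus is $+\infty$ when the corresponding property fails. The *steepest displacement rate* of $F$ is
$$|F|^\downarrow(\bar x,\bar y)=\liminf_{x\to\bar x,\ x\ne\bar x}\frac{\operatorname{dist}(\bar y,F(x))}{d(x,\bar x)}.$$
The three quantities are related as follows (see [13, Section 2] and [6, Section 3I]):
$$\operatorname{subreg}F(\bar x,\bar y)=\frac1{|F|^\downarrow(\bar x,\bar y)}=\operatorname{clm}F^{-1}(\bar y,\bar x).\tag{1}$$

Let $\mathcal C(X,Y)$ be the normed space of all $h:X\to Y$ such that $h(\bar x)=0$ and
$$\|h\|=\sup_{x\ne\bar x}\frac{\|h(x)\|}{d(x,\bar x)}<+\infty.$$
When $X$ is normed, the base point of $\mathcal C(X,Y)$ is taken to be $0$. This space then contains $\mathcal L(X,Y)$ isometrically, and it also contains all positively homogeneous mappings continuous at $0$. A set $\mathcal U\subseteq\mathcal C(X,Y)$ will also be regarded as the multifunction $\mathcal U(x)=\{h(x):h\in\mathcal U\}$.

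**Definition 2.** The *tracking defect* of a nonempty bounded set $\mathcal U\subseteq\mathcal C(X,Y)$ is
$$\gamma(\mathcal U)=\sup_{(x_n),(h_n)}\ \inf_{h\in\mathcal U}\ \liminf_{n\to\infty}\frac{\|h_n(x_n)-h(x_n)\|}{d(x_n,\bar x)},$$
where the supremum runs over all sequences $x_n\to\bar x$ with $x_n\ne\bar x$, and all sequences $(h_n)$ in $\mathcal U$.

**Remark 1.** As in [2], let $\chi(\mathcal U)$ be the infimum of all $r>0$ such that finitely many balls of radius $r$, centred in $\mathcal U$, cover $\mathcal U$. One ball of such a cover contains $h_n$ for infinitely many $n$. Taking its centre as $h$ gives
$$\gamma(\mathcal U)\le\chi(\mathcal U).$$
The inequality can be strict because $h$ needs to approximate $h_n$ only at the point $x_n$.

## 3 Perturbation stability

The tracking defect is exactly what can be lost in passing from the individual mappings $F+h$ to $F+\mathcal U$.

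**Proposition 1.** *Let $\mathcal U\subseteq\mathcal C(X,Y)$ be nonempty and bounded.*

*(i) For every $F:X\rightrightarrows Y$ and $\bar y\in F(\bar x)$,*
$$|F+\mathcal U|^\downarrow(\bar x,\bar y)\le\inf_{h\in\mathcal U}|F+h|^\downarrow(\bar x,\bar y)\le|F+\mathcal U|^\downarrow(\bar x,\bar y)+\gamma(\mathcal U).$$

*(ii) If $0\le c<\gamma(\mathcal U)$, there is $F:X\rightrightarrows Y$ with closed graph and $F(\bar x)=\{0\}$ such that $\inf_{h\in\mathcal U}|F+h|^\downarrow(\bar x,0)>c$, while $\bar x$ is not isolated in $(F+\mathcal U)^{-1}(0)$.*

*Proof.* (i) The first inequality holds because $F(x)+h(x)\subseteq F(x)+\mathcal U(x)$. For the second, we may assume that $\sigma=|F+\mathcal U|^\downarrow(\bar x,\bar y)$ is finite. Choose $x_n\to\bar x$ with $x_n\ne\bar x$, $y_n\in F(x_n)$ and $h_n\in\mathcal U$ such that
$$\frac{\|y_n+h_n(x_n)-\bar y\|}{d(x_n,\bar x)}\to\sigma.$$
For every $h\in\mathcal U$, the triangle inequality gives
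$$|F+h|^\downarrow(\bar x,\bar y)\le\sigma+\liminf_{n\to\infty}\frac{\|h_n(x_n)-h(x_n)\|}{d(x_n,\bar x)}.$$
It remains to take the infimum over $h$.

(ii) Choose $(x_n)$ and $(h_n)$ for which the infimum in Definition 2 exceeds $c$. Passing to a subsequence does not decrease any lower limit, so the $x_n$ may be assumed distinct. Put $F(\bar x)=\{0\}$, $F(x_n)=\{-h_n(x_n)\}$, and $F(x)=\varnothing$ elsewhere. Since $\mathcal U$ is bounded, the graph of $F$ is a convergent sequence together with its limit. Moreover, $0\in(F+\mathcal U)(x_n)$ for all $n$, and $|F+h|^\downarrow(\bar x,0)$ equals the lower limit in Definition 2. $\square$

**Corollary 1.** *Let $\mathcal U$, $F$ and $\bar y$ be as in Proposition 1(i), let $\epsilon\ge0$, and let $g:X\to Y$ satisfy*
$$\limsup_{x\to\bar x,\ x\neq\bar x}\frac{\operatorname{dist}(g(x)-g(\bar x),\mathcal U(x))}{d(x,\bar x)}\le\epsilon.$$
*Then*
$$|F+g|^\downarrow(\bar x,\bar y+g(\bar x))\ge\inf_{h\in\mathcal U}|F+h|^\downarrow(\bar x,\bar y)-\gamma(\mathcal U)-\epsilon.$$

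*Proof.* For every $x$,
$$\operatorname{dist}(\bar y+g(\bar x),F(x)+g(x))\ge\operatorname{dist}(\bar y,F(x)+\mathcal U(x))-\operatorname{dist}(g(x)-g(\bar x),\mathcal U(x)).$$
Divide by $d(x,\bar x)$, pass to the lower limit and apply Proposition 1(i). $\square$

**Remark 2.** For $\mathcal U=\{0\}$, Corollary 1 is the additive perturbation theorem of [13, Section 3] with a normed range space. For $\mathcal U\subseteq\mathcal L(X,Y)$ it gives, after a translation, [2, Theorem 3.1] with $\gamma$ in place of $\chi$.

## 4 Noncompact families with zero defect

Throughout this section $Y$ is a Banach space. It has *finite cotype* if there are $q\in[2,+\infty)$ and $C_q$ such that
$$\Big(\sum_{k=1}^m\|y_k\|^q\Big)^{1/q}\le C_q\,\mathbb E\Big\|\sum_{k=1}^m s_ky_k\Big\|\tag{2}$$
for all finite families in $Y$, where the $s_k$ are independent, uniformly distributed signs. Two classical results will be used.

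- **Maurey–Pisier** ([11]; see also [4, Chapter 14]). If $Y$ does not have finite cotype, there is $M$ such that, for every $n$, some vectors $y_1^n,\dots,y_n^n\in Y$ satisfy
$$\max_{j\le n}|t_j|\le\Big\|\sum_{j\le n}t_jy_j^n\Big\|\le M\max_{j\le n}|t_j|,\qquad\forall t\in\mathbb R^n.\tag{3}$$
- **Bessaga–Pełczyński** [1]. If $Y$ contains no isomorphic copy of $c_0$, and $\sum_k|\langle y^*,y_k\rangle|<+\infty$ for every $y^*\in Y^*$, then $\sum_ky_k$ converges in norm.

### 4.1 A sufficient condition via series of compact sets

**Definition 3.** A *compact series* is a sequence $(K_j)_{j\ge1}$ of nonempty compact subsets of $\mathcal C(X,Y)$ such that:

(i) for every selection $a=(a_j)\in\prod_jK_j$ and every $x\in X$, the series $h_a(x)=\sum_ja_j(x)$ converges in $Y$;

(ii) $\sup_a\|h_a\|<+\infty$.

The set of all mappings $h_a$ is called the *sum* of the series.

Only pointwise convergence is required, so the sum need not be compact. For instance, let $1\le r<+\infty$, and consider the operators from a normed space $X$ into $\ell^r$ whose rows range independently over given compact subsets of $X^*$. If all choices of rows define operators with uniformly bounded norms, these operators form the sum of a compact series.

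Say that $h\in\mathcal C(X,Y)$ is *of compact type* if $\{h(x)/d(x,\bar x):x\ne\bar x\}$ is relatively compact. For a linear operator this is ordinary compactness.

**Theorem 1.** *Let $\mathcal U$ be the sum of a compact series $(K_j)$. Suppose that one of the following conditions holds:*

*(a) $Y$ has finite cotype;*

*(b) $Y$ contains no isomorphic copy of $c_0$, and all members of each $K_j$ are of compact type.*

*Then $\gamma(\mathcal U)=0$. Consequently, for every $F:X\rightrightarrows Y$ and $\bar y\in F(\bar x)$,*
$$\operatorname{subreg}(F+\mathcal U)(\bar x,\bar y)=\sup_{h\in\mathcal U}\operatorname{subreg}(F+h)(\bar x,\bar y).\tag{4}$$

*Proof.* The argument is a form of the classical gliding hump method. Put $C=\sup_a\|h_a\|$. All intervals below are intervals of integers. For an interval $J$, finite or infinite, and for $x\ne\bar x$, set
$$\omega(J,x)=\sup_{a,b}\frac{\big\|\sum_{j\in J}(a_j(x)-b_j(x))\big\|}{d(x,\bar x)},$$
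where $a$ and $b$ run over all selections. This quantity is nondecreasing in $J$, since one may take $a_j=b_j$ at any index.

For finite $J$, the set $D(J)=\sum_{j\in J}(K_j-K_j)$ is compact and symmetric. If $J_1,\dots,J_m$ are finite and disjoint, $g_k\in D(J_k)$ and $s_k=\pm1$, then $\sum_ks_kg_k\in\mathcal U-\mathcal U$. Hence
$$\Big\|\sum_{k=1}^ms_kg_k\Big\|\le2C.\tag{5}$$

*Step 1: tails at a fixed point.* For each $x\ne\bar x$,
$$\lim_{N\to\infty}\omega((N,\infty),x)=0.\tag{6}$$
Otherwise there are $\eta>0$ and successive disjoint finite intervals $J_k$ with $\omega(J_k,x)>\eta$. As the intervals are disjoint, a single pair of selections $a,b$ witnesses all these inequalities. The series $\sum_j(a_j(x)-b_j(x))$ then violates the Cauchy criterion, contrary to Definition 3.

*Step 2: finite blocks along a sequence.* Fix $(x_n)$ and $(h_n)$ as in Definition 2, and write $h_n=h_{a^n}$. There are countably many finite intervals, and $\omega(J,x_n)\le 2C$ for each of them. By a diagonal argument we may pass to a subsequence along which
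$$a_j^n\to a_j^\infty\in K_j\ \text{ for every }j,\qquad\omega(J,x_n)\to\omega_\infty(J)\ \text{ for every finite interval }J.$$
We claim that for every $\eta>0$ there is $N_0$ such that
$$\omega_\infty((N_0,N])<\eta,\qquad\forall N\ge N_0.\tag{7}$$

If the claim fails, there are $\eta>0$ and disjoint finite intervals $J_1,J_2,\dots$ with $\omega_\infty(J_k)\ge\eta$. Choose $g_k^n\in D(J_k)$ attaining $\omega(J_k,x_n)$, and put $v_k^n=g_k^n(x_n)/d(x_n,\bar x)$. By (5),
$$\lim_{n\to\infty}\|v_k^n\|\ge\eta,\qquad\Big\|\sum_{k=1}^ms_kv_k^n\Big\|\le2C\quad\text{for all $m$, $n$ and all signs}.\tag{8}$$

In case (a), inequalities (2) and (8) give $\eta m^{1/q}\le2CC_q$ for every $m$, which is impossible.

In case (b), the set $\{g(x)/d(x,\bar x):g\in D(J_k),\ x\ne\bar x\}$ is totally bounded for each $k$. Indeed, $D(J_k)$ has arbitrarily fine finite nets, and its members are of compact type. Along a further diagonal subsequence, $v_k^n\to v_k$ for every $k$. By (8), $\|v_k\|\ge\eta$ and $\sum_k|\langle y^*,v_k\rangle|\le2C\|y^*\|$ for all $y^*\in Y^*$. This contradicts the Bessaga–Pełczyński theorem, and the claim is proved.

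*Step 3: construction of one selection.* Fix $\eta>0$, take $N_0$ as in (7), and put $n_0=0$. Given $n_{k-1}$ and $N_{k-1}$, choose $n_k>n_{k-1}$ such that
$$\sum_{j\le N_0}\|a_j^{n_k}-a_j^\infty\|<\eta,\qquad\omega((N_0,N_{k-1}],x_{n_k})<\eta.$$
Then use (6) to choose $N_k>N_{k-1}$ with $\omega((N_k,\infty),x_{n_k})<\eta$. Define a selection $a$ by
$$a_j=a_j^\infty\ \text{ for }j\le N_0,\qquad a_j=a_j^{n_k}\ \text{ for }N_{k-1}<j\le N_k.$$
Split the series for $h_{n_k}(x_{n_k})-h_a(x_{n_k})$ over the intervals $[1,N_0]$, $(N_0,N_{k-1}]$, $(N_{k-1},N_k]$ and $(N_k,\infty)$. The third part vanishes, and each of the others has norm less than $\eta\,d(x_{n_k},\bar x)$. Thus, for the original sequences,
$$\liminf_{n\to\infty}\frac{\|h_n(x_n)-h_a(x_n)\|}{d(x_n,\bar x)}\le3\eta.$$
Since $\eta$ and the sequences were arbitrary, $\gamma(\mathcal U)=0$. Formula (4) follows from Proposition 1(i) and (1). $\square$

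By (4), a common bound on the individual moduli produces a common neighbourhood. The next example shows that the common bound must be assumed.

**Example 1.** On $\ell^2$, with unit vectors $e_n$, let $\mathcal U$ consist of the diagonal operators $\Lambda_\theta$ with diagonal $\theta\in[0,1]^{\mathbb N}$. Put $u=(2^{-j})_j$ and $x_n=(u+e_n)/n$. Define $F(0)=\{0\}$, $F(x_n)=\{-e_n/n\}$, and $F(x)=\varnothing$ elsewhere. For every $\theta$,
$$\big(|F+\Lambda_\theta|^\downarrow(0,0)\big)^2=\frac{\|\Lambda_\theta u\|^2+\liminf_n(1-\theta_n)^2}{1+\|u\|^2}>0.$$
On the other hand, using $\theta=e_n$ at the point $x_n$ shows that $|F+\mathcal U|^\downarrow(0,0)=0$.

### 4.2 Necessity of the assumptions on the range space

**Theorem 2.** *(i) The sum of every compact series in $\mathcal L(\ell^1,Y)$ has zero tracking defect if and only if $Y$ has finite cotype.*

*(ii) The sum of every compact series of compact operators from $\ell^1$ to $Y$ has zero tracking defect if and only if $Y$ contains no isomorphic copy of $c_0$.*

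*Proof.* Sufficiency follows from Theorem 1. If $Y$ does not have finite cotype, take vectors as in (3). If $Y$ contains $c_0$, such vectors can be chosen with $y_j^n$ independent of $n$. Define
$$\Lambda_j\xi=\sum_{n\ge j}\xi_ny_j^n\quad(\xi\in\ell^1),\qquad K_j=\{t\Lambda_j:0\le t\le1\}.$$
With the second choice of vectors, each $\Lambda_j$ has rank one.

Let $\theta\in[0,1]^{\mathbb N}$. By (3), the partial sums of $\sum_j\theta_j\Lambda_j$ have norm at most $M$. They are eventually constant at each $e_n$, so they converge pointwise to an operator $h_\theta$ with $\|h_\theta\|\le M$. Hence $(K_j)$ is a compact series.

Take $x_n=e_n/n$ and $h_n=\Lambda_n$, which belongs to the sum $\mathcal U$. By (3),
$$\frac{\|h_n(x_n)-h_\theta(x_n)\|}{\|x_n\|}\ge\max\{\theta_1,\dots,\theta_{n-1},1-\theta_n\}.$$
If the right-hand side is less than $1/2$ for some $n$, then $\theta_n>1/2$, so it exceeds $1/2$ at all later indices. Therefore $\gamma(\mathcal U)\ge1/2$. $\square$

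### 4.3 A characterization in Hilbert spaces

An outer prederivative remains one when it is enlarged. It is therefore natural to ask which families are contained in a family with zero defect.

**Theorem 3.** *Let $X$ and $Y$ be separable Hilbert spaces, and let $\mathcal V\subseteq\mathcal L(X,Y)$ be nonempty and bounded. The following are equivalent:*

*(a) $\mathcal V$ is contained in the sum of a compact series in $\mathcal L(X,Y)$;*

*(b) $\mathcal V$ is contained in a bounded set $\mathcal U\subseteq\mathcal L(X,Y)$ with $\gamma(\mathcal U)=0$;*

*(c) the sets $\{\Lambda x:\Lambda\in\mathcal V\}$ and $\{\Lambda^*y:\Lambda\in\mathcal V\}$ are relatively compact for all $x\in X$ and $y\in Y$.*

*Proof.* (a)⇒(b) follows from Theorem 1.

(b)⇒(c). Suppose that the first set is not relatively compact for some unit vector $x$. Then there are $\eta>0$ and $\Lambda_n\in\mathcal V$ such that the points $\Lambda_nx$ have mutual distances at least $\eta$. For any operator $\Lambda$, the inequality $\|\Lambda_nx-\Lambda x\|<\eta/2$ holds for at most one $n$. Taking $x_n=x/n$ gives $\gamma(\mathcal U)\ge\eta/2$.

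Suppose next that the second set is not relatively compact for some unit vector $y$. Then there are $\eta>0$, $w\in X$ and $\Lambda_n\in\mathcal V$ with $\Lambda_n^*y\to w$ weakly and $\|\Lambda_n^*y-w\|\ge\eta$. The unit vectors $u_n=(\Lambda_n^*y-w)/\|\Lambda_n^*y-w\|$ tend weakly to $0$. For any $\Lambda\in\mathcal U$,
$$\|(\Lambda_n-\Lambda)u_n\|\ge\langle(\Lambda_n-\Lambda)u_n,y\rangle=\|\Lambda_n^*y-w\|+\langle u_n,w-\Lambda^*y\rangle.$$
Taking $x_n=u_n/n$ gives $\gamma(\mathcal U)\ge\eta$. Both cases contradict (b).

(c)⇒(a). We use the standard device of an almost block tridiagonal decomposition. By (c), the union of the images of a bounded finite-dimensional set under all $\Lambda\in\mathcal V$ is relatively compact, and the same holds for the adjoints. The initial coordinate projections of an orthonormal basis converge to the identity uniformly on compact sets. We can therefore choose, by induction, increasing finite-rank orthogonal projections $P_k$ on $X$ and $Q_k$ on $Y$, equal to $0$ for $k\le0$ and converging pointwise to the identities, such that
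$$\|(I-Q_{k+1})\Lambda P_k\|\le2^{-k},\qquad\|Q_k\Lambda(I-P_{k+1})\|\le2^{-k},\qquad\forall\Lambda\in\mathcal V.$$

Put $E_k=P_k-P_{k-1}$, $R_k=Q_k-Q_{k-1}$ and $C=\sup_{\Lambda\in\mathcal V}\|\Lambda\|$. For $k\ge1$ define
$$\begin{aligned}\Phi_k(\Lambda)&=Q_k\Lambda P_k-Q_{k-1}\Lambda P_{k-1}\\&=R_k\Lambda E_k+R_k\Lambda E_{k-1}+R_{k-1}\Lambda E_k+\big(R_k\Lambda P_{k-2}+Q_{k-2}\Lambda E_k\big).\end{aligned}$$
The closure $K_k$ of $\Phi_k(\mathcal V)$ is a bounded closed subset of a finite-dimensional space, hence compact. Every $a_k\in K_k$ satisfies $\|a_k\|\le2C$ and
$$a_k=R_ka_kE_k+R_ka_kE_{k-1}+R_{k-1}a_kE_k+r_k,\qquad\|r_k\|\le2^{3-k}.$$

Apply this identity to $x$ and sum over $k$. Each of the first three series has mutually orthogonal terms, whose squared norms add up to at most $4C^2\|x\|^2$. The fourth converges absolutely. Thus $\sum_ka_kx$ converges and has norm at most $(6C+8)\|x\|$, so $(K_k)$ is a compact series. Finally, $\sum_k\Phi_k(\Lambda)x=\lim_kQ_k\Lambda P_kx=\Lambda x$ for every $\Lambda\in\mathcal V$. $\square$

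## 5 Application to generalized equations

Let $P$ be a metric space and let $X$, $Y$ be normed spaces. Given $f:P\times X\to Y$ and $T:X\rightrightarrows Y$, consider
$$0\in f(p,x)+T(x),\tag{GE}$$
and denote its solution mapping by $S_{f,T}:P\rightrightarrows X$.

### 5.1 The implicit mapping theorem

**Theorem 4.** *Let $\bar x\in S_{f,T}(\bar p)$ and $w=f(\bar p,\bar x)$. Let $\mathcal A:X\rightrightarrows Y$ satisfy $0\in\mathcal A(0)$, let $\mathcal U\subseteq\mathcal C(X,Y)$ be nonempty and bounded, and let $\epsilon,\ell\ge0$. Suppose that:*

*(i) for every $\eta>0$, all $(p,x)$ sufficiently near $(\bar p,\bar x)$ satisfy*
$$\operatorname{dist}\big(f(p,x)-w,\ \mathcal A(x-\bar x)+\mathcal U(x-\bar x)\big)\le(\epsilon+\eta)\|x-\bar x\|+(\ell+\eta)\,d(p,\bar p);$$

*(ii) the mappings $G_h(x)=w+\mathcal A(x-\bar x)+h(x-\bar x)+T(x)$ satisfy*
$$\kappa:=\sup_{h\in\mathcal U}\operatorname{subreg}G_h(\bar x,0)<+\infty,\qquad(\epsilon+\gamma(\mathcal U))\,\kappa<1.$$

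*Then $S_{f,T}$ has the isolated calmness property at $(\bar p,\bar x)$, and*
$$\operatorname{clm}S_{f,T}(\bar p,\bar x)\le\frac{\ell\kappa}{1-(\epsilon+\gamma(\mathcal U))\kappa}.\tag{9}$$
*Moreover, for each $\mathcal U$, the assertion of isolated calmness becomes false if $\gamma(\mathcal U)$ is replaced in (ii) by any $c\in[0,\gamma(\mathcal U))$.*

*Proof.* Write $\gamma=\gamma(\mathcal U)$ and $F(v)=w+\mathcal A(v)+T(\bar x+v)$, so that $0\in F(0)$. Choose $\kappa'>\kappa$ and $\eta>0$ with $(\epsilon+\gamma+\eta)\kappa'<1$. By (1) and Proposition 1(i), $|F+\mathcal U|^\downarrow(0,0)>1/\kappa'-\gamma$.

Let $(p,x)\in\operatorname{graph}S_{f,T}$ be sufficiently near $(\bar p,\bar x)$, and put $v=x-\bar x$. Since $-f(p,x)\in T(x)$,
$$\begin{aligned}(1/\kappa'-\gamma)\|v\|&\le\operatorname{dist}(0,F(v)+\mathcal U(v))\\&\le\operatorname{dist}(f(p,x)-w,\mathcal A(v)+\mathcal U(v))\\&\le(\epsilon+\eta)\|v\|+(\ell+\eta)\,d(p,\bar p).\end{aligned}$$
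Hence
$$\|x-\bar x\|\le\frac{(\ell+\eta)\kappa'}{1-(\epsilon+\gamma+\eta)\kappa'}\,d(p,\bar p).$$
Letting $\eta\downarrow0$ and $\kappa'\downarrow\kappa$ gives (9).

For the last assertion, take $\bar x=0$ and $\mathcal A\equiv\{0\}$, and let $T$ be the mapping provided by Proposition 1(ii). For each $x$ choose $g(x)\in\mathcal U(x)$, with $-g(x)\in T(x)$ whenever this is possible, and put $f(p,x)=g(x)$. Then (i) holds with $\epsilon=\ell=0$, the number $\kappa$ is finite, and $c\kappa<1$. Yet $0$ is not isolated in $S_{f,T}(\bar p)$. $\square$

**Corollary 2.** *For a Banach space $Y$, the following are equivalent:*

*(a) $Y$ has finite cotype;*

*(b) for all $P$, $X$ and all data satisfying hypothesis (i) of Theorem 4, with $\mathcal U$ the sum of a compact series, the conditions $\kappa<+\infty$ and $\epsilon\kappa<1$ imply*
$$\operatorname{clm}S_{f,T}(\bar p,\bar x)\le\frac{\ell\kappa}{1-\epsilon\kappa}.$$

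*Proof.* If (a) holds, combine Theorems 1 and 4. If (a) fails, Theorem 2 provides a sum $\mathcal U$ with $\gamma(\mathcal U)>0$, and the last assertion of Theorem 4 applies with $c=0$. $\square$

**Remark 3.** Uderzo assumes that $f(\cdot,\bar x)$ is calm with modulus $\ell$ and that, for a positively homogeneous $\mathcal A$ and all $(p,x)$ near $(\bar p,\bar x)$,
$$f(p,x)-f(p,\bar x)\in\mathcal A(x-\bar x)+\epsilon\|x-\bar x\|\mathbb B,\tag{10}$$
where $\mathbb B$ is the closed unit ball. These assumptions imply (i), so his theorem is contained in the case $\mathcal U=\{0\}$. For prederivatives generated by compact series with values in a space of finite cotype, Corollary 2 obtains his full estimate from the individual approximations alone.

The next example is covered neither by his theorem nor by [2, Theorem 3.1], whatever approximations are used in them.

**Example 2.** Let $P=X=Y=\ell^2$, $T\equiv\{0\}$, $(\bar p,\bar x)=(0,0)$ and
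$$f(p,x)=\big(\max\{|x_j|-|p_j|,0\}\big)_j.$$
The set $\mathcal U$ of diagonal operators with entries $\pm1$ is the sum of a compact series, so $\gamma(\mathcal U)=0$, whereas $\chi(\mathcal U)=2$. We have $g(x):=f(0,x)=(|x_j|)_j\in\mathcal U(x)$ and $\|f(p,x)-g(x)\|\le\|p\|$. Theorem 4 applies with $\mathcal A\equiv\{0\}$, $\epsilon=0$ and $\ell=\kappa=1$. It gives $\operatorname{clm}S_{f,T}(0,0)\le1$, which is the exact value because $p\in S_{f,T}(p)$.

If (10) holds for some $\mathcal A$ and $\epsilon>0$, then taking $p=x$ gives $\operatorname{dist}(0,\mathcal A(x))\le\epsilon\|x\|$ near $0$. Hence $\epsilon\operatorname{subreg}\mathcal A(0,0)\ge1$, and Uderzo's smallness condition fails.

The hypotheses of [2, Theorem 3.1] for $g$ require a set $\mathcal V$ of operators that approximates $g$ near $0$ within $c\|x\|$, with $c+\chi(\mathcal V)<\inf\{\|\Lambda u\|:\Lambda\in\mathcal V,\ \|u\|=1\}$. By homogeneity, there would then be a finite set $\mathcal V_0\subseteq\mathcal V$ such that every $x$ satisfies $\|g(x)-\Lambda x\|\le\|\Lambda x\|$ for some $\Lambda\in\mathcal V_0$. After squaring, this inequality reads
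$$\langle\Lambda x,g(x)\rangle\ge\|x\|^2/2.$$
Take $x=\sum_{j\le N}s_je_j$ with independent random signs. Then $g(x)=\sum_{j\le N}e_j$, and the left-hand side has second moment at most $N\|\Lambda\|^2$. For each $\Lambda$, the inequality therefore holds with probability at most $4\|\Lambda\|^2/N$. For large $N$, this contradicts the finiteness of $\mathcal V_0$.

### 5.2 An exact modulus

Estimate (9) records the dependence on $p$ only through $\ell$. If that dependence is approximated as well, the best possible modulus can be identified.

Equip $Z=P\times X$ with the sum metric and the base point $\bar z=(\bar p,\bar x)$. Fix $T$, a point $w\in-T(\bar x)$ and a nonempty bounded set $\mathcal U\subseteq\mathcal C(Z,Y)$. Put $F(p,x)=w+T(x)$. For $\lambda>0$, write $|\cdot|^\downarrow_\lambda$ for the steepest displacement rate of the restriction of a mapping to
$$Z_\lambda=\{(p,x):\|x-\bar x\|\ge\lambda\,d(p,\bar p)\}.$$

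**Theorem 5.** *Suppose that $\gamma(\mathcal U)=0$. Let $\mathcal F$ be the class of all $f:Z\to Y$ with $f(\bar z)=w$ and $\operatorname{dist}(f(z)-w,\mathcal U(z))=o(d(z,\bar z))$. Then, with $\inf\varnothing=+\infty$,*
$$\sup_{f\in\mathcal F}\operatorname{clm}S_{f,T}(\bar p,\bar x)=\inf\Big\{\lambda>0:\ \inf_{h\in\mathcal U}|F+h|_\lambda^\downarrow(\bar z,0)>0\Big\}.$$

*Proof.* Let $\lambda$ belong to the set on the right, and let $f\in\mathcal F$. By Definition 2, the restriction of $\mathcal U$ to $Z_\lambda$ has zero defect. Corollary 1, applied on $Z_\lambda$ with $g=f-w$, shows that $\bar z$ is isolated in $Z_\lambda\cap\operatorname{graph}S_{f,T}$. Hence $\operatorname{clm}S_{f,T}(\bar p,\bar x)\le\lambda$.

Now let $\lambda>0$ lie outside that set. Proposition 1(i) gives $|F+\mathcal U|_\lambda^\downarrow(\bar z,0)=0$. There are thus distinct points $z_n=(p_n,x_n)\in Z_\lambda\setminus\{\bar z\}$ converging to $\bar z$, together with $h_n\in\mathcal U$ and $t_n\in T(x_n)$, such that
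$$\|w+h_n(z_n)+t_n\|=o(d(z_n,\bar z)).$$
Define $f(z_n)=-t_n$, and $f=w+h_1$ elsewhere. Then $f\in\mathcal F$, $x_n\in S_{f,T}(p_n)\setminus\{\bar x\}$ and $\|x_n-\bar x\|\ge\lambda\,d(p_n,\bar p)$. Therefore $\operatorname{clm}S_{f,T}(\bar p,\bar x)\ge\lambda$. $\square$

For instance, take $P=\mathbb R$, $X=Y=\mathbb R^2$, $\bar z=0$, $T\equiv\{0\}$ and $\mathcal U=\{h\}$, where $h(p,x)=(x_1,Mx_2-p)$ and $M>1$. Theorem 5 gives the value $1/M$, whereas the estimate of [13] for $f=h$ gives $1$.

### 5.3 Nonsmooth elliptic inclusions

Let $\Omega\subseteq\mathbb R^d$ be a nonempty open set, possibly unbounded. Take $X=H_0^1(\Omega)$ with the full $H^1$ norm, and $P=Y=H^{-1}(\Omega)$. Let $\varphi:\Omega\times\mathbb R\to\mathbb R$ be measurable in the first variable and $L$-Lipschitz in the second, with $\varphi(\cdot,0)\in L^2(\Omega)$. Denote by $S$ the solution mapping of
$$p\in-\Delta u+\varphi(\cdot,u)+T(u).$$
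Here $T$ is arbitrary; for example, it may be the normal cone mapping of an obstacle constraint.

**Corollary 3.** *Let $\bar u\in S(\bar p)$. Suppose that $\delta>0$ and measurable functions $\alpha,\beta:\Omega\to[-L,L]$ satisfy, for almost every $\xi\in\Omega$,*
$$\alpha(\xi)\le\frac{\varphi(\xi,\bar u(\xi)+s)-\varphi(\xi,\bar u(\xi))}{s}\le\beta(\xi),\qquad0<|s|\le\delta.$$
*For measurable $a$ with $\alpha\le a\le\beta$, let $S_a$ be the solution mapping of*
$$p\in-\Delta u+\varphi(\cdot,\bar u)+a\,(u-\bar u)+T(u).$$
*Then $\operatorname{clm}S(\bar p,\bar u)\le\sup_a\operatorname{clm}S_a(\bar p,\bar u)$.*

*Proof.* We may assume that the supremum is finite. Let $M_a\in\mathcal L(X,Y)$ be multiplication by $a$, and put $\mathcal U=\{M_a:\alpha\le a\le\beta\}$. Partition $\mathbb R^d$ into unit cubes $W_j$, extend all functions by zero outside $\Omega$, and set $K_j=\{M_{a\mathbf 1_{W_j}}:\alpha\le a\le\beta\}$.

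By Rellich's theorem, the products $vv'$, with $v$ and $v'$ in the unit ball of $X$, restrict to a relatively compact subset of $L^1(W_j)$. Every sequence of admissible coefficients has a subsequence converging weakly* in $L^\infty(W_j)$ to an admissible coefficient. This convergence is uniform on compact subsets of $L^1(W_j)$, so the corresponding operators converge in norm. Thus $K_j$ is compact.

Selections from $(K_j)$ correspond to admissible coefficients $a$. For each of them, $\sum_ja\mathbf 1_{W_j}v=av$ in $L^2$, and $\|M_a\|\le L$. Hence $\mathcal U$ is the sum of a compact series. Since $Y$ is a Hilbert space, Theorem 1 gives $\gamma(\mathcal U)=0$.

Fix $r>2$ such that $X$ embeds continuously in $L^r(\Omega)$. Given $v\in X$, let $a(\xi)$ be the difference quotient above at $s=v(\xi)$ where $0<|v(\xi)|\le\delta$, and let $a=\alpha$ elsewhere. Then
$$|\varphi(\cdot,\bar u+v)-\varphi(\cdot,\bar u)-av|\le2L|v|\mathbf 1_{\{|v|>\delta\}}\le2L\delta^{1-r/2}|v|^{r/2}.$$
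The $L^2$ norm of the right-hand side is $O(\|v\|_X^{r/2})=o(\|v\|_X)$. So hypothesis (i) of Theorem 4 holds for $f(p,u)=-\Delta u+\varphi(\cdot,u)-p$, with $\mathcal A=-\Delta$, $\epsilon=0$ and $\ell=1$.

Finally, $S_a(p)=G_{M_a}^{-1}(p-\bar p)$, so (1) gives $\kappa=\sup_a\operatorname{clm}S_a(\bar p,\bar u)$. The conclusion follows from (9). $\square$

**Remark 4.** For bounded $\Omega$ the family $\mathcal U$ is compact, and the corollary follows from [2]. Suppose instead that $\Omega=\mathbb R^d$ and $\beta-\alpha\ge b>0$. Given admissible $a_1,\dots,a_m$, choose unit vectors $v_i\in X$ with disjoint supports and $\|v_i\|_{L^2}$ close to $1$. On the support of $v_i$, choose $a=\alpha$ or $a=\beta$ so that
$$\Big|\int(a-a_i)v_i^2\Big|\ge\frac b2\|v_i\|_{L^2}^2.$$
It follows that $\chi(\mathcal U)\ge b/2$. With this family, the theorem of [2] therefore requires $\kappa<2/b$, while Corollary 3 allows every finite $\kappa$ and loses nothing in the modulus.

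## 6 Conclusions

When the approximations to a generalized equation are tested separately, the optimal correction in the implicit mapping theorem is the tracking defect. It vanishes for all sums of compact series precisely when the range space has finite cotype. Between separable Hilbert spaces, these sums account, up to inclusion, for all bounded families of operators with zero defect.

Like the theorems they extend, the results above bound the displacement of solutions and do not assert that perturbed problems are solvable. Whether the measure of noncompactness can be removed in a similar way from the corresponding theorems on metric regularity and strong regularity is not settled here.
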